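\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\Sg}{\Sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{Rank-based inference for partial tail correlation\\ in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial tail correlation measures the extremal association that remains between two variables once all others are accounted for. Kim and Lee showed that its estimator is asymptotically normal when the true value is zero, the dimension is fixed, the observations are independent and the margins are not estimated. We lift these four restrictions together. For a rank-based estimator that uses about $k$ extreme observations in dimension $p$, we prove a finite-sample Gaussian approximation with error of order $p/(\lambda k)$, where $\lambda$ bounds the eigenvalues of the tail pairwise dependence matrix from below. The standard error is estimated to the same accuracy. For mixing time series, the error is multiplied by a block length. Neither sparsity nor smoothness of the angular measure is needed, and the variance may vanish. The result yields simultaneous tests for all pairs of variables. Its dependence on the dimension is optimal among all estimators: with unknown margins, uniformly valid Gaussian inference is possible if and only if $p=o(\sqrt k)$.
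\end{abstract}

\section{Introduction}\label{s:int}

The joint tail of many variables can rarely be modeled without some sparse structure. Max-linear models on directed graphs (Gissibl and Kl\"uppelberg, 2018) and graphical models for multivariate Pareto distributions (Engelke and Hitz, 2020) define such structure through a full model. Partial tail correlation defines it through the tail pairwise dependence matrix (TPDM) of Cooley and Thibaud (2019), whose entries are the extremal dependence measures of Larsson and Resnick (2012). Gong et al.\ (2024) use it for model selection, and Kim and Lee (2022) construct a test of the hypothesis that it is zero.

The main result of Kim and Lee, their Theorem 5.7, is a central limit theorem under that hypothesis. It concerns independent observations of fixed dimension whose margins are not estimated. Applications usually lie outside this setting. Their own analysis of river discharges transforms the margins by ranks, uses daily data, and tests all pairs among 31 variables. Moreover, the limiting variance vanishes in some natural sparse models, and the theorem then does not determine the level of the test.

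Several lines of work bear on these issues. Einmahl et al.\ (2001) and Einmahl and Segers (2009) derive the limit of the rank-based angular measure in two dimensions. In general dimension, Cl\'emen\c{c}on et al.\ (2023) give concentration bounds, and Quaini and Zhou (2026) give a central limit theorem that assumes an expansion of the rank-based tail measure. In high dimension, Engelke et al.\ (2021) obtain concentration for the extremal variogram, and B\"ucher et al.\ (2026) linearize rank-based tail dependence functions uniformly over many margins. A partial tail correlation, however, depends on all coordinates through a matrix inverse, and entrywise bounds lose dimension-dependent factors when passed through a dense inverse. For directly observed data, Kuchibhotla et al.\ (2020) give normal approximations for partial correlations up to about the square root of the sample size. Bias corrections go well beyond this range (Chang et al., 2023; Liu et al., 2017; Liu et al., 2026). These results do not allow for estimated margins.

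In this paper, we prove a finite-sample version of the theorem of Kim and Lee for a rank-based estimator. It holds at every value of the partial tail correlation, and it allows growing dimension and serial dependence. For independent data, the estimation error around the finite-threshold value equals a normal variable plus a remainder of order $p/(\lambda k)$ with exponential tails. To our knowledge, no distributional approximation for rank-based partial tail correlations in growing dimension has appeared before. We also show that the resulting range $p=o(\sqrt k)$ cannot be enlarged by any estimator. The square-root barrier, which bias correction removes for directly observed data, is therefore a real limit when the margins are unknown.

The upper bound rests on one observation. If a data point has ranks $N_1,\dots,N_p$, counted from the top, then the relative error of its $u$th standardized coordinate has variance of order $1/N_u$. At tail index two, $\sum_u 1/N_u$ is proportional to the squared Euclidean norm of the standardized point. So near the radial threshold, the whole vector of relative errors has Euclidean length of order $\sqrt{p/k}$, however its coordinates depend on each other. We combine this with the classical expansion of smooth rank statistics (Ruymgaart et al., 1972) and with a variance estimator of the type used by Genest et al.\ (1995). The lower bound perturbs a tail index beyond a threshold, as in Hall and Welsh (1984), and uses a two-point comparison in the spirit of Brown and Low (1996).

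Section~\ref{s:BG} collects the background. Section~\ref{s:E} presents the estimator, the main theorem and the tests. Section~\ref{s:opt} treats optimality, and Section~\ref{s:D} concludes. Preliminary results and the longer proofs are in Appendices~\ref{s:app}--\ref{s:app3}.

\section{Background}\label{s:BG}

We write $[p]=\{1,\dots,p\}$, with $p\ge3$. The Euclidean norm is $\|\cdot\|$, the entrywise product is $\odot$, and the positive semi-definite order is $\preceq$. For positive definite $S$, let $\|v\|_S^2=v^\top Sv$.

\subsection{Regular Variation and the TPDM}

Let $X\in\mathbb R^p$ have continuous marginal distribution functions $F_u$, and put $Z_u=\{1-F_u(X_u)\}^{-1/2}$. The vector $Z$ is regularly varying with angular measure $H_Z$ if, for all $y>0$,
\[
tP\big[\|Z\|>y\sqrt t,\ Z/\|Z\|\in\cdot\,\big]\Rightarrow y^{-2}H_Z,\qquad t\to\infty .
\]
Its TPDM is $\Sg_Z=\int ww^\top H_Z(dw)$, which we take to be of full rank. This matrix has unit diagonal, and $H_Z$ has total mass $p$.

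\subsection{Partial Tail Correlation}

Fix $K=\{i,j\}$ and $L=[p]\setminus K$, and list the coordinates in $K$ first. For a positive definite matrix $S$, let $A_1,A_2$ be the columns of $[\,I,\ -S_{KL}S_{LL}^{-1}\,]^\top$, and let $a_1,a_2$ be these columns scaled to have $\|a_1\|_S=\|a_2\|_S=1$. Define
\[
\rho(S)=a_1^\top Sa_2,\qquad
Q(S)=\tfrac12\big\{a_1a_2^\top+a_2a_1^\top-\rho(S)(a_1a_1^\top+a_2a_2^\top)\big\}.
\]
Thus $\rho(S)$ is the correlation in the Schur complement $S_{K|L}=S_{KK}-S_{KL}S_{LL}^{-1}S_{LK}$, and $\tr\{Q(S)S\}=0$. The partial tail correlation is $\rho_{ij|L}=\rho(\Sg_Z)$. If $X\ge0$ is itself regularly varying with index two and has a TPDM $\Sg_X$ of full rank, then $\Sg_Z$ is a diagonal rescaling of $\Sg_X$, so $\rho_{ij|L}=\rho(\Sg_X)$.

\subsection{The Test of Kim and Lee}\label{ss:KL}

Kim and Lee work with i.i.d.\ copies of a regularly varying $X\ge0$, whose angular measure $H_X$ has mass $m$. They estimate $\Sg_X$ by $(m/k)\sum W_lW_l^\top$, where the $W_l$ are the angles of the $k$ observations with the largest radii. Their Theorem 5.7 assumes fixed $p$, a second-order condition and $\rho(\Sg_X)=0$. It states that
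\[
\sqrt k\,[\widehat\Sg_{K|L}]_{12}\Rightarrow N(0,\tau^2),\qquad
\tau^2=m\int(A_1^\top w)^2(A_2^\top w)^2H_X(dw).
\]

\begin{remark}\label{r:deg}
The variance $\tau^2$ can be zero. Suppose that $\Sg_X=BB^\top$ and that $H_X$ is supported on the directions of the columns of the invertible matrix $B$. Under the null hypothesis, $B^\top A_1$ and $B^\top A_2$ are proportional to columns $i$ and $j$ of $B^{-1}$. So $\tau=0$ if these columns have disjoint supports. This is the case for every null pair in the autoregressive design of Kim and Lee (2022, Section 6.2), where $B^{-1}$ is bidiagonal.
\end{remark}

\section{Estimation of Partial Tail Correlation from Ranks}\label{s:E}

We define the estimator and its standard error in Section~\ref{ss:EE} and state the main theorem in Section~\ref{ss:GA}. Tests follow in Section~\ref{ss:HT}. Section~\ref{ss:KM} returns to the statistic of Kim and Lee.

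\subsection{Estimator for $\rho_{ij|L}$}\label{ss:EE}

The following sampling scheme covers independent data, for which $r=1$. It will also cover mixing time series.

\begin{assumption}\label{a:block}
Each of $X_1,\dots,X_n$ has the law of $X$. The set $[n]$ is divided into blocks $I_1,\dots,I_{n/r}$ of length $r$, and the arrays $(X_l)_{l\in I_t}$ are i.i.d. The dependence within a block is arbitrary.
\end{assumption}

Choose $1\le k\le n$ and put $h=k/p$. Define
\[
Y_l=\sqrt{h/n}\,Z_l,\qquad N_{lu}=\#\{l':X_{l'u}\ge X_{lu}\},\qquad \hY_{lu}=\sqrt{h/N_{lu}} .
\]
Then $\hY_l$ is the rank version of $Y_l$, and under regular variation about $k$ of the $Y_l$ have norm above one. Both vectors lie in $[\sqrt{h/n},\infty)^p$.

Fix a twice continuously differentiable function $\phi\ge0$ on $\mathbb R$ with support in some interval $[1,D]$ and with $\int\phi(t)\,dt/t=1$. We estimate the TPDM and the partial tail correlation by
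\begin{equation}\label{e:est}
\widehat\Sg=\frac1h\sum_{l=1}^n\phi(\|\hY_l\|^2)\,\hY_l\hY_l^\top,\qquad \hat\rho=\rho(\widehat\Sg).
\end{equation}
This is the usual rank-based estimator, except that the indicator of a large radius is replaced by a smooth weight with compact support.

Let $\nu=(n/h)P[Y_1\in\cdot\,]$. The population version of $\widehat\Sg$ at the chosen threshold is
\[
\Sg_n=\int\phi(\|y\|^2)\,yy^\top\nu(dy).
\]
To describe the variance, define a function $f$ and vector-valued functions $g$ and $\chi$ by
\[
f(y)=\phi(\|y\|^2)\,y^\top Q(\Sg_n)y,\qquad g(y)=-\tfrac12\,y\odot\nabla f(y),\qquad
\chi_u(y,y')=y_u^2\,1\{y'_u\ge y_u\}-\frac hn .
\]
The influence function and the variance are
\begin{equation}\label{e:psi}
\psi(y')=f(y')+\int g(y)^\top\chi(y,y')\,\nu(dy),\qquad
s^2=\frac nr\,E\Big[\Big(\frac1h\sum_{l\in I_1}\psi(Y_l)\Big)^2\Big].
\end{equation}
The integral in $\psi$ accounts for the estimation of the margins. Let $\hat f$ and $\hat g$ be defined like $f$ and $g$, with $Q(\widehat\Sg)$ in place of $Q(\Sg_n)$. We estimate $s^2$ by
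\begin{equation}\label{e:shat}
\hat s^2=\sum_{t=1}^{n/r}\Big(\frac1h\sum_{l\in I_t}\hat\psi_l\Big)^2,\qquad
\hat\psi_{l'}=\hat f(\hY_{l'})+\frac1h\sum_{l=1}^n\hat g(\hY_l)^\top\chi(\hY_l,\hY_{l'}).
\end{equation}
If $\widehat\Sg$ is singular, we set $\hat\rho=\hat s=0$.

\subsection{Gaussian Approximation}\label{ss:GA}

Apart from continuity of the margins, our only condition on the law of $X$ concerns second moments over the annulus $\cA=\{y:1/2\le\|y\|^2\le2D\}$.

\begin{assumption}\label{a:mom}
Let $M=\int_{\cA}yy^\top\nu(dy)$. For some $0<\lambda\le1$ and $\kappa\ge1$,
\[
\Sg_n\succeq\lambda I,\qquad M\preceq\kappa\Sg_n,\qquad \max_u M_{uu}\le\kappa .
\]
\end{assumption}

For a fixed regularly varying law and $k/n\to0$, we have $\Sg_n\to\Sg_Z$ and $M\to\log(4D)\Sg_Z$. The assumption then holds for large $n$, with fixed $\lambda$ and $\kappa$, because $\Sg_Z$ has full rank. In growing dimension, it allows the largest eigenvalue of $\Sg_n$ to be of order $p$ and the inverse to be dense. The angular measure may be discrete.

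The following theorem is our main result. It is proved in Appendix~\ref{s:app2}.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:block} and~\ref{a:mom} hold, and let
\[
\Delta=\frac{rp}{\lambda k}.
\]
There are constants $c,C>0$, depending only on $\phi$ and $\kappa$, with the following properties. First, $s^2\le C\Delta$. Second, for every $x\ge1$ with $\Delta(x+\log k)\le c$, there is a standard normal variable $G$ on an extension of the probability space such that, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{e:main}
|\hat\rho-\rho(\Sg_n)-sG|\le Cx\Delta\qquad\text{and}\qquad|\hat s-s|\le C\sqrt x\,\Delta .
\end{equation}
\end{theorem}

Now suppose that the data form a stationary series with $\beta$-mixing coefficients $\beta(\cdot)$. Keep blocks of $r$ consecutive observations separated by gaps of length $r'$. Compute all statistics from the $n$ observations that are kept.

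\begin{corollary}\label{c:mix}
In this setting, under Assumption~\ref{a:mom}, Theorem~\ref{t:main} holds with $(n/r)\beta(r')$ added to the exceptional probability.
\end{corollary}

\begin{proof}
The joint law of the blocks is within total variation distance $(n/r)\beta(r')$ of the law of independent blocks (Yu, 1994). Couple the two samples so that they differ with at most this probability. The value of $s$ depends only on the law of one block.
\end{proof}

No condition on the clustering of extremes is required. For geometrically decaying coefficients, one can take $r$ and $r'$ of order $\log n$.

\subsection{Hypothesis Test for $\rho_{ij|L}$}\label{ss:HT}

We now let $p$, $r$, $\lambda$ and the law of the data vary with $n$, and we attach the subscript $ij$ to quantities that depend on the pair. Let $b_{ij}=|\rho_{ij}(\Sg_n)-\rho_{ij|L}|$ be the bias due to the finite threshold.

Let $\mathcal E$ be a nonempty set of pairs, $q\in(0,1)$ a fixed level, and $\gamma=\gamma_n\ge0$ a non-random floor for the standard error. Define $z$ by $\Phi(z)=1-q/(2|\mathcal E|)$. We reject $H_0:\rho_{ij|L}=0$ if zero lies outside the interval
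\begin{equation}\label{e:CI}
\hat\rho_{ij}\pm z\max(\hat s_{ij},\gamma).
\end{equation}

\begin{corollary}\label{c:test}
Suppose that Assumption~\ref{a:mom} holds with fixed $\kappa$, that $k\to\infty$, and that $\Delta\log k\to0$. Suppose also that Assumption~\ref{a:block} holds, or that $(n/r)\beta(r')\to0$ in the setting of Corollary~\ref{c:mix}.

\noindent(i) If $\Delta+b_{ij}=o(s_{ij})$, then $(\hat\rho_{ij}-\rho_{ij|L})/\hat s_{ij}\Rightarrow N(0,1)$ and $\hat s_{ij}/s_{ij}\to1$ in probability.

\noindent(ii) Let $\ell=\log(2|\mathcal E|)$ and $\bar s_{ij}=\max(s_{ij},\gamma)$. If
\[
\max_{\{i,j\}\in\mathcal E}\frac{\ell^{3/2}\Delta+\ell^{1/2}b_{ij}}{\bar s_{ij}}\to0,
\]
then the intervals~\eqref{e:CI} cover all $\rho_{ij|L}$, $\{i,j\}\in\mathcal E$, with probability at least $1-q-o(1)$. Moreover, for any $C_n\to\infty$, all pairs in $\mathcal E$ with $|\rho_{ij|L}|\ge C_n\sqrt\ell\,\bar s_{ij}$ are rejected with probability tending to one.
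\end{corollary}

\begin{proof}
By the coupling in Corollary~\ref{c:mix}, we may assume independent blocks. For (i), apply Theorem~\ref{t:main} with $x\to\infty$ so slowly that $x\Delta=o(s_{ij})$.

For (ii), note that eventually $\ell\le2\log p\le2\log k$. Take $x=w_n\ell$, where $w_n\to\infty$ so slowly that $x\Delta\to0$ and $w_n\ell^{3/2}\Delta=o(\min\bar s_{ij})$. The exceptional probabilities sum to at most $C|\mathcal E|e^{-x}=o(1)$. Since $z=O(\sqrt\ell)$, an interval that misses its target while~\eqref{e:main} holds must have
\[
|G_{ij}|>z-\frac{Cz\sqrt x\,\Delta+Cx\Delta+b_{ij}}{\bar s_{ij}}=z-o(\ell^{-1/2}).
\]
This has probability $\{1+o(1)\}q/|\mathcal E|$, uniformly over the pairs. Similarly, for large $n$, failing to reject a pair with $|\rho_{ij|L}|\ge C_n\sqrt\ell\,\bar s_{ij}$ requires $|G_{ij}|>C_n\sqrt\ell/2$. A union bound gives both claims.
\end{proof}

\begin{remark}
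(i) For fixed $p$, the second-order condition of Kim and Lee, imposed on $Z$ with normalization $\sqrt{np/k}$, implies $b_{ij}=o(k^{-1/2})$. This is because the integrand of $\Sg_n$ is continuous with compact support.

\noindent(ii) Take one pair, independent data, fixed $\lambda$ and $b_{ij}=o(k^{-1/2})$. With $\gamma=\gamma_0/\sqrt k$ for any $\gamma_0>0$, the test has asymptotic level at most $q$ whenever $p=o(\sqrt k)$. No lower bound on the variance is needed, which matters in view of Remark~\ref{r:deg}. The asymptotic level equals $q$ if $s_{ij}\ge\gamma$.

\noindent(iii) A larger variance permits a larger dimension. If $s_{ij}^2$ is of order $p/k$, which occurs by Theorem~\ref{t:opt}(iii), the dimension condition in the same setting is only $p\log k=o(k)$.
\end{remark}

\subsection{Untransformed Margins}\label{ss:KM}

Without ranks, a short part of the argument applies to the statistic of Kim and Lee itself, for any tail index and any norm. This case is close to the results of Kuchibhotla et al.\ (2020). We include it to show how the original theorem is recovered.

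\begin{proposition}\label{p:known}
Let $(R_l,W_l)$, $l\in[n]$, be i.i.d.\ radii and angles, with $R_1$ continuous, and let $k<n$. Condition on $R_{(k+1)}=y$, the $(k+1)$th largest radius, and suppose that $S=E[W_1W_1^\top\mid R_1>y]$ has full rank. With sums over the $k$ largest radii, put $\widehat S=k^{-1}\sum W_lW_l^\top$ and
\[
\Delta=\frac1k\sup_w w^\top S^{-1}w,\quad
s^2=\frac1kE\big[\{W_1^\top Q(S)W_1\}^2\mid R_1>y\big],\quad
\hat s^2=\frac1{k^2}\sum\{W_l^\top Q(\widehat S)W_l\}^2,
\]
where the supremum is over all angles. Then the second assertion of Theorem~\ref{t:main} holds conditionally, with absolute constants, for $\rho(\widehat S)-\rho(S)$.
\end{proposition}

\begin{proof}
The selected angles are conditionally i.i.d., and $p=\tr(S^{-1}S)\le k\Delta$. By Lemma~\ref{l:ineq}(i) and (ii), with probability at least $1-Ce^{-x}$, Lemma~\ref{l:alg} applies with $d\le C\sqrt{x\Delta}$. Hence $\rho(\widehat S)-\rho(S)=\sum\Psi_l+O(x\Delta)$, where the variables $\Psi_l=W_l^\top Q(S)W_l/k$ are centered and bounded by $2\Delta$. Also, for all $v,w$,
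\[
k^{-2}\sum(v^\top W_l)^2(w^\top W_l)^2\le\tfrac32\Delta\|v\|_S^2\|w\|_S^2 .
\]
By bilinearity and Lemma~\ref{l:alg}, $|\hat s-(\sum\Psi_l^2)^{1/2}|\le Cd\sqrt\Delta$. Lemma~\ref{l:sum} completes the proof.
\end{proof}

In the setting of Section~\ref{ss:KL}, $S\to\Sg_X/m$ in probability and $\Delta=O_P(1/k)$. The second-order condition, understood locally uniformly in the radial level, gives $\rho(S)-\rho(\Sg_X)=o_P(k^{-1/2})$. For a continuous radius, Theorem 5.7 of Kim and Lee follows. This derivation avoids their Proposition A.8, which asserts that $\sqrt k(\widehat\Sg_X-\Sg_X)\to0$ and conflicts with the nondegenerate limit of Larsson and Resnick (2012).

\section{Optimality of the Dimension Range}\label{s:opt}

We now take independent observations and the pair $K=\{1,2\}$, and we write $\rho=\rho_{12|L}$. For fixed $\lambda$, $\kappa$ and $\tau_0>0$, let $\cP_n$ be the class of laws with continuous margins and regularly varying $Z$ that satisfy Assumption~\ref{a:mom} and
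\[
\Sg_n=\Sg_Z,\qquad s\ge\tau_0/\sqrt k .
\]
Bias and degeneracy are thus excluded. The estimators and tests below may use the entire sample in any way.

\begin{theorem}\label{t:opt}
Let $\lambda$ and $\tau_0$ be small enough and $\kappa$ large enough, depending only on $\phi$. Let $k\to\infty$ and $k/n\to0$. There are constants $c,C>0$ such that the following hold.

\noindent(i) If $p=o(\sqrt k)$, then
\begin{equation}\label{e:unif}
\sup_{P\in\cP_n}\sup_{y\in\mathbb R}\Big|P\Big[\frac{\check\rho-\rho}{\sigma}\le y\Big]-\Phi(y)\Big|\to0
\end{equation}
for $\check\rho=\hat\rho$, with $\sigma=s$ or $\sigma=\hat s$. Otherwise,~\eqref{e:unif} fails for every estimator $\check\rho$ and all non-random $\sigma=\sigma_n(P)>0$ for which $\sigma/s$ is uniformly bounded.

\noindent(ii) If $\sqrt k\le p\le k$, then for large $n$ the class $\cP_n$ contains a law with $\rho=0$ and $s\le C/\sqrt k$, and a law with $|\rho|\ge cp/k$, such that the two error probabilities of any test between them sum to at least $1/2$.

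\noindent(iii) If $p\to\infty$ and $p\log k=o(k)$, then $\hat\rho-\rho=O_P(\sqrt{p/k})$ uniformly on $\cP_n$, while for large $n$
\[
\inf_{\check\rho}\sup_{P\in\cP_n}P\big[|\check\rho-\rho|\ge c\sqrt{p/k}\,\big]\ge1/4 .
\]
Moreover, $\cP_n$ then contains a law with $s^2\ge cp/k$ and $h^{-1}\int f^2d\nu\le C/k$.
\end{theorem}

The proof is in Appendix~\ref{s:app3}. Part (ii) shows that an uncertainty of order $p/k$ remains for every method, even at a null distribution where the standard error is of order $k^{-1/2}$. Part (iii) shows that omitting the rank term from~\eqref{e:psi} can understate the variance by a factor of order $p$.

\section{Discussion}\label{s:D}

We have shown that one quantity, $rp/(\lambda k)$, controls the normal approximation and the variance estimation for rank-based partial tail correlations. For independent data and fixed $\lambda$, it leads to the exact range $p=o(\sqrt k)$ for uniform Gaussian inference. This boundary is relevant at moderate dimensions. In the Danube analysis of Kim and Lee, $p=31$ and $k$ is about $469$, so $p/k$ already exceeds $k^{-1/2}$.

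Some questions remain. Our rank-based results use a smooth radial weight and do not cover the hard threshold. We have not shown that the dependence on $r$ and $\lambda$ is optimal. The threshold bias is assumed to be small and is not corrected. Finally, the constants are not explicit, and the choice of $\phi$, $k$ and $\gamma$ calls for a numerical study, which we have not carried out.

\appendix

\section{Preliminary Results}\label{s:app}

We first state the published inequalities that we use.

\begin{lemma}\label{l:ineq}
Let $\zeta_1,\dots,\zeta_N$ be independent and let $x\ge1$. The following hold with an absolute constant $C$.

\noindent(i) (Pinelis, 1994.) Suppose that the $\zeta_t$ are centered vectors in a Euclidean space, with $\|\zeta_t\|\le B$ and $\sum E\|\zeta_t\|^2\le v$. Then $\|\sum\zeta_t\|\le C(\sqrt{vx}+Bx)$ with probability at least $1-2e^{-x}$. By integration, the same bound holds for the $L^x$ norm.

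\noindent(ii) (Tropp, 2012.) Suppose that the $\zeta_t$ are $p\times p$ matrices with $0\preceq\zeta_t\preceq BI$ and $\sum E\zeta_t\preceq\mu I$, where $\mu\ge1$. Then $\|\sum(\zeta_t-E\zeta_t)\|_{\rm op}\le1/4$ with probability at least $1-2p\exp\{-1/(CB\mu)\}$.

\noindent(iii) (Wellner, 1978.) If $F_N$ is the empirical distribution function of $N$ independent uniform variables and $0<b\le1$, then $P[\sup_{b\le y\le1}|F_N(y)/y-1|>1/2]\le2e^{-Nb/10}$.

\noindent(iv) (de la Pe\~na and Montgomery-Smith, 1995.) For vector-valued functions $H_{tt'}$, an independent copy $(\zeta'_t)$ and $y>0$,
\[
P\Big[\Big\|\sum_{t\ne t'}H_{tt'}(\zeta_t,\zeta_{t'})\Big\|\ge y\Big]\le
CP\Big[C\Big\|\sum_{t\ne t'}H_{tt'}(\zeta_t,\zeta'_{t'})\Big\|\ge y\Big].
\]

\noindent(v) (Gin\'e et al., 2000, combined with (iv).) Suppose that the $\zeta_t$ are i.i.d.\ and that the real kernel $H$ has mean zero in each argument. Suppose also that $|H|\le B_0$, that $N\sup_yE[H(y,\zeta_1)^2+H(\zeta_1,y)^2]\le B_1^2$, and that $N^2EH(\zeta_1,\zeta_2)^2\le B_2^2$. Then, with probability at least $1-Ce^{-x}$,
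\[
\Big|\sum_{t\ne t'}H(\zeta_t,\zeta_{t'})\Big|\le C(B_2x+B_1x^{3/2}+B_0x^2).
\]
\end{lemma}

The next lemma handles the linear term and its sum of squares.

\begin{lemma}\label{l:sum}
Let $\Psi_t$ be independent centered variables with $|\Psi_t|\le B$, and let $s^2=\sum E\Psi_t^2$. For every $x\ge1$ there is a standard normal $G$, on an extended space, such that with probability at least $1-Ce^{-x}$,
\[
\Big|\sum\Psi_t-sG\Big|\le CBx,\qquad\Big|\Big(\sum\Psi_t^2\Big)^{1/2}-s\Big|\le CB\sqrt x .
\]
Here $C$ is absolute.
\end{lemma}

\begin{proof}
The first bound is the one-dimensional case of Theorem 1.1 of Zaitsev (1987), in the coupling form given by Strassen's theorem. Lemma~\ref{l:ineq}(i) gives $|\sum\Psi_t^2-s^2|\le C(sB\sqrt x+B^2x)$. The second bound follows by considering $s\ge B\sqrt x$ and $s<B\sqrt x$ separately.
\end{proof}

The following perturbation bound involves the estimation error in two directions only. This is why no logarithm of $p$ appears in~\eqref{e:main}.

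\begin{lemma}\label{l:alg}
Let $S$ be positive definite and $\frac12S\preceq\widehat S\preceq\frac32S$. Let $a_1,a_2$ and $\hat a_1,\hat a_2$ be the vectors associated with $S$ and $\widehat S$, and put $d=\max_{e=1,2}\|S^{-1/2}(\widehat S-S)a_e\|$. Then, with an absolute constant $C$,
\[
\|\hat a_e-a_e\|_S+|\rho(\widehat S)-\rho(S)|\le Cd,\qquad
|\rho(\widehat S)-\rho(S)-\tr\{Q(S)\widehat S\}|\le Cd^2 .
\]
\end{lemma}

\begin{proof}
Note that $d\le1/2$. Let $v_e$ be the $\widehat S$-orthogonal projection of $a_e$ onto the space of vectors supported on $L$. Since $a_e$ is $S$-orthogonal to that space,
\[
\tfrac12\|v_e\|_S^2\le v_e^\top\widehat Sv_e=v_e^\top(\widehat S-S)a_e\le d\|v_e\|_S .
\]
Hence $\|v_e\|_S\le2d$. Put $S^*_{ee'}=(a_e-v_e)^\top\widehat S(a_{e'}-v_{e'})$. Then $S^*_{ee}\in[1/2,3/2]$ and
\[
S^*_{ee'}=a_e^\top Sa_{e'}+a_e^\top(\widehat S-S)a_{e'}-v_e^\top\widehat Sv_{e'} .
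\]
The last two terms are $O(d)$ and $O(d^2)$. We have $\hat a_e=(a_e-v_e)/\sqrt{S^*_{ee}}$ and $\rho(\widehat S)=S^*_{12}/\sqrt{S^*_{11}S^*_{22}}$. The claims follow by Taylor expansion, since the linear term of the last ratio is $\tr\{Q(S)(\widehat S-S)\}=\tr\{Q(S)\widehat S\}$.
\end{proof}

In the rest of this appendix and in Appendix~\ref{s:app2}, Assumptions~\ref{a:block} and~\ref{a:mom} hold, and constants depend only on $\phi$ and $\kappa$. Write $\Sg=\Sg_n$ and $\eta=r/h$, so that $\Delta=\eta/\lambda$. For a function $F$, write $\nu F=\int F\,d\nu$ and $\tnu F=h^{-1}\sum_lF(Y_l)$. By the Cauchy--Schwarz inequality, the block sums satisfy
\begin{equation}\label{e:block}
\Big\|\frac1h\sum_{l\in I_t}F(Y_l)\Big\|\le\eta\sup\|F\|,\qquad
\sum_tE\Big\|\frac1h\sum_{l\in I_t}F(Y_l)\Big\|^2\le\eta\,\nu\|F\|^2 .
\end{equation}
For $v,w\in\mathbb R^p$, define $f_{v,w}(y)=\phi(\|y\|^2)(v^\top y)(w^\top y)$, $g_{v,w}(y)=-\frac12y\odot\nabla f_{v,w}(y)$, and
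\[
\Gamma_v(y)=\big\{(v^\top y)^2+\lambda\|v\odot y\|^2\big\}^{1/2}\,1\{y\in\cA\}.
\]
Since $\lambda\|v\|^2\le\|v\|_\Sg^2$, Assumption~\ref{a:mom} gives
\begin{equation}\label{e:Gam}
\nu\Gamma_v^2\le2\kappa\|v\|_\Sg^2,\qquad\sup\Gamma_v^2\le4D\|v\|_\Sg^2/\lambda .
\end{equation}

The next lemma describes how these functions respond to relative errors in $y$.

\begin{lemma}\label{l:der}
Let $y\in\cA$ and $\eps\in\mathbb R^p$, with $\theta=\|\eps\|/\sqrt\lambda\le1/2$. Put $y^\eps_u=y_u(1+\eps_u)^{-1/2}$ and $B=\Gamma_v(y)\Gamma_w(y)$. Then
\begin{align*}
|f_{v,w}(y^\eps)|+\sqrt\lambda\,\|g_{v,w}(y^\eps)\|&\le CB,\\
|f_{v,w}(y^\eps)-f_{v,w}(y)|+\sqrt\lambda\,\|g_{v,w}(y^\eps)-g_{v,w}(y)\|&\le CB\theta,\\
|f_{v,w}(y^\eps)-f_{v,w}(y)-g_{v,w}(y)^\top\eps|&\le CB\theta^2 .
\end{align*}
\end{lemma}

\begin{proof}
We differentiate in $\eps$ on the ball $\|\eps\|\le\sqrt\lambda/2$, using the Euclidean norm for gradients and the operator norm for Hessians. The gradient and the diagonal Hessian of $v^\top y^\eps$ are bounded by $C\|v\odot y\|\le C\Gamma_v(y)/\sqrt\lambda$. Hence $|v^\top y^\eps|\le C\Gamma_v(y)$ on the ball. The gradient and the diagonal Hessian of $\|y^\eps\|^2$ are bounded by $C\|y\|^2\le C$, so $\phi(\|y^\eps\|^2)$ has bounded derivatives up to order two.

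By the product rule, the value, gradient and Hessian of $F(\eps)=f_{v,w}(y^\eps)$ are bounded by $CB$, $CB/\sqrt\lambda$ and $CB/\lambda$. By the chain rule, $g_{v,w}(y^\eps)=(1+\eps)\odot\nabla F(\eps)$. Taylor's theorem gives the three bounds.
\end{proof}

We turn to the ranks. From now on, $y$ and $y'$ range over $[\sqrt{h/n},\infty)^p$. On this set $P[Y_{1u}\ge y_u]=h/(ny_u^2)$, and therefore
\begin{equation}\label{e:chi}
E\chi_u(y,Y_1)=0,\qquad|\chi_u(y,y')|\le y_u^2,\qquad\nu\chi_u(y,\cdot)^2\le y_u^2 .
\end{equation}
Almost surely, $X_{lu}$, $Y_{lu}$ and $\hY_{lu}$ are ordered in the same way in $l$, including ties. Put $\eps_l=\tnu\chi(Y_l,\cdot)$ and $\theta_l=\|\eps_l\|/\sqrt\lambda$. Then $1+\eps_{lu}=Y_{lu}^2N_{lu}/h$, so that $\hY_l=Y_l^{\eps_l}$. The following bound is the observation described in the introduction.

\begin{lemma}\label{l:rank}
Let $1\le q\le1/\eta$ be an integer. Let $\mathcal F$ be generated by at most $q$ blocks, one of which contains $l$. On the event $\{Y_l\in\cA\}$, we have $E[\theta_l^{2q}\mid\mathcal F]\le(Cq\Delta)^q$.
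\end{lemma}

\begin{proof}
Condition on $\mathcal F$ and write $y=Y_l$. By~\eqref{e:chi}, the conditioned blocks contribute at most $q\eta y_u^2$ to $|\eps_{lu}|$. The other blocks contribute independent centered terms, each bounded by $\eta y_u^2$, with total variance at most $\eta y_u^2$. By Lemma~\ref{l:ineq}(i), the conditional $L^{2q}$ norm of $\eps_{lu}$ is at most
\[
C\big(y_u\sqrt{q\eta}+y_u^2q\eta\big)\le Cy_u\sqrt{q\eta}.
\]
By Minkowski's inequality, the conditional $L^q$ norm of $\sum_u\eps_{lu}^2$ is at most $Cq\eta\|y\|^2\le Cq\eta$. Dividing by $\lambda$ completes the proof.
\end{proof}

\begin{lemma}\label{l:good}
If $\Delta$ is small enough, there is an event $\Omega$ with $P[\Omega^c]\le Cke^{-c/\Delta}$ on which the following hold.

\noindent(a) $|\tnu\chi_u(y,\cdot)|\le1/2$ whenever $u\in[p]$ and $y_u^2\le2D$.

\noindent(b) If $Y_l\notin\cA$, then $\|\hY_l\|^2\notin[1,D]$. If $Y_l\in\cA$, then $\theta_l\le1/2$.

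\noindent(c) $\tnu\Gamma_v^2\le4\kappa\|v\|_\Sg^2$ for all $v$.

\noindent(d) $\frac12\Sg\preceq\widehat\Sg\preceq\frac32\Sg$.
\end{lemma}

\begin{proof}
The observations in a given position of the blocks form an i.i.d.\ sample of size $n/r$. Apply Lemma~\ref{l:ineq}(iii), with $b=h/(2Dn)$, to each position and each coordinate, and average over the positions. This gives (a) outside an event of probability $2rp\,e^{-c/\eta}\le2ke^{-c/\Delta}$.

Assume (a). If $Y_{lu}^2>2D$ for some $u$, then $N_{lu}\le3h/(4D)$, and so $\|\hY_l\|^2>D$. Otherwise $\frac12\|\hY_l\|^2\le\|Y_l\|^2\le\frac32\|\hY_l\|^2$. This proves the first part of (b).

Let $\theta_*\le1/2$ be a positive constant, to be chosen below. Apply Lemma~\ref{l:rank} and Markov's inequality, with $q$ the integer part of a small multiple of $\theta_*^2/\Delta$. This gives $P[\theta_l>\theta_*\mid Y_l]\le Ce^{-c/\Delta}$ on $\{Y_l\in\cA\}$. Moreover,
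\[
nP[Y_1\in\cA]=h\nu(\cA)\le2h\tr M\le2\kappa k .
\]
So, outside an event of probability $Cke^{-c/\Delta}$, we have $\theta_l\le\theta_*$ whenever $Y_l\in\cA$.

Next apply Lemma~\ref{l:ineq}(ii) to the block sums of the three matrix-valued functions
\[
\Sg^{-1/2}yy^\top\Sg^{-1/2}1_{\cA}(y),\qquad\operatorname{diag}(y\odot y)1_{\cA}(y),\qquad
\phi(\|y\|^2)\Sg^{-1/2}yy^\top\Sg^{-1/2}.
\]
In each case $B\le C\Delta$ and $\mu\le\kappa$. The first two give (c). The third gives $|\tnu f_{v,v}-\|v\|_\Sg^2|\le\|v\|_\Sg^2/4$ for all $v$. Finally, (b), (c) and Lemma~\ref{l:der} give $|v^\top\widehat\Sg v-\tnu f_{v,v}|\le C\theta_*\|v\|_\Sg^2$, with $C$ independent of $\theta_*$. Choosing $\theta_*$ so that $C\theta_*\le1/4$ proves (d).
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{s:app2}

We first bound the influence function. We then expand $\hat\rho$ into a sum of independent block terms, and finally treat $\hat s$.

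Let $a_1,a_2$ be associated with $\Sg$, and put $\Gamma^2=\Gamma_{a_1}^2+\Gamma_{a_2}^2$. Since
\begin{equation}\label{e:fdec}
f=f_{a_1,a_2}-\tfrac12\rho(\Sg)(f_{a_1,a_1}+f_{a_2,a_2}),
\end{equation}
Lemma~\ref{l:der} applies to $f$ and $g$ with $B=\Gamma(y)^2$. By~\eqref{e:Gam},
\begin{equation}\label{e:G2}
\nu\Gamma^2\le C,\qquad\sup\Gamma^2\le C/\lambda,\qquad\nu\Gamma^4\le C/\lambda .
\end{equation}

\medskip\noindent{\it The influence function:} Define
\[
J(y,y')=g(y)^\top\chi(y,y'),\qquad\bar J(y')=\nu J(\cdot,y'),\qquad J^\circ(y,y')=J(y,y')-EJ(Y_1,y'),
\]
and put $\bar g(y)=\|g(y)\|+E\|g(Y_1)\|$. Then $\psi=f+\bar J$, and $J^\circ$ has mean zero in each argument. Since $\|g\|\le C\Gamma^2/\sqrt\lambda$, it follows from~\eqref{e:G2} that
\begin{equation}\label{e:gbar}
\nu\bar g\le C\lambda^{-1/2},\qquad\nu\bar g^2\le C\lambda^{-2},\qquad\sup\bar g\le C\lambda^{-3/2}.
\end{equation}
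For $y\in\cA$,~\eqref{e:chi} gives $\|\chi(y,y')\|\le2D$ and $\nu\|\chi(y,\cdot)\|^2\le2D$. Under Lemma~\ref{l:good}(a), also $\tnu\chi_u(y,\cdot)^2\le\frac32y_u^2+h/n\le\frac52y_u^2$. As $g$ vanishes outside $\cA$, the Cauchy--Schwarz and Minkowski inequalities yield
\begin{equation}\label{e:J}
|J^\circ(y,y')|\le C\bar g(y),\qquad\nu J^\circ(y,\cdot)^2\le C\bar g(y)^2,\qquad\tnu J^\circ(y,\cdot)^2\le C\bar g(y)^2,
\end{equation}
where the last bound requires (a). They also yield $\sup|\bar J|+(\nu\bar J^2)^{1/2}\le C\nu\bar g$.

Since $|f|\le C\Gamma^2$, we obtain $\sup|\psi|\le C/\lambda$ and $\nu\psi^2\le C/\lambda$. Also $E\psi(Y_1)=0$, because $\nu f=\tr\{Q(\Sg)\Sg\}=0$. The variables $\Psi_t=h^{-1}\sum_{l\in I_t}\psi(Y_l)$ are therefore independent and centered, and by~\eqref{e:block},
\begin{equation}\label{e:Psi}
|\Psi_t|\le C\Delta,\qquad s^2=\sum_tE\Psi_t^2\le C\Delta .
\end{equation}
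This proves the first assertion.

Now let $x\ge1$ and $\Delta(x+\log k)\le c$, with $c$ small. Then $P[\Omega^c]\le Ce^{-x}$. Each of the finitely many bounds on random quantities below holds on $\Omega$, outside a further event of probability at most $Ce^{-x}$. By Lemma~\ref{l:good}(b), the functions $f_{v,w}$ and $g_{v,w}$ vanish at both $Y_l$ and $\hY_l$ unless $Y_l\in\cA$. In that case Lemma~\ref{l:der} applies and $\|\hY_l\|^2\le4D$.

\medskip\noindent{\it The quadratic terms:} Put $T=h^{-1}\sum_l\Gamma(Y_l)^2\theta_l^2$ and $q=\lceil x\rceil$. Expand $T^q$ as a sum over $l_1,\dots,l_q$. In each term, condition on the blocks that contain these indices. H\"older's inequality and Lemma~\ref{l:rank} give
\[
ET^q\le(Cq\Delta)^q\,E(\tnu\Gamma^2)^q .
\]
By Lemma~\ref{l:ineq}(i),~\eqref{e:block} and~\eqref{e:G2}, the $L^q$ norm of $\tnu\Gamma^2$ is at most $C(1+\sqrt{q\Delta}+q\Delta)\le C$. Markov's inequality now gives
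\begin{equation}\label{e:T}
T\le Cx\Delta .
\end{equation}

Let $a\in\{a_1,a_2\}$. For all $v$ with $\|v\|_\Sg=1$, Lemmas~\ref{l:der} and~\ref{l:good}(c) give
\[
|v^\top\widehat\Sg a-\tnu f_{v,a}|\le\frac Ch\sum_l\Gamma_v(Y_l)\Gamma(Y_l)\theta_l\le C\sqrt T .
\]
The supremum of $|\tnu f_{v,a}-v^\top\Sg a|$ over these $v$ equals $\|(\tnu-\nu)F\|$, where $F(y)=\phi(\|y\|^2)(a^\top y)\Sg^{-1/2}y$. Since $\|F\|\le C\Gamma/\sqrt\lambda$, both $\sup\|F\|$ and $\nu\|F\|^2$ are at most $C/\lambda$. So $\|(\tnu-\nu)F\|\le C\sqrt{x\Delta}$ by Lemma~\ref{l:ineq}(i). Thus Lemma~\ref{l:alg} applies to $\Sg$ and $\widehat\Sg$ with
\begin{equation}\label{e:d}
d\le C\sqrt{x\Delta}.
\end{equation}
Using that lemma, and then Lemma~\ref{l:der} and~\eqref{e:T}, we obtain
\begin{align}
\hat\rho-\rho(\Sg)&=\frac1h\sum_lf(\hY_l)+O(x\Delta)
=\frac1h\sum_l\{f(Y_l)+g(Y_l)^\top\eps_l\}+O(x\Delta)\nonumber\\
&=\sum_t\Psi_t+\sum_{t,t'}H_{tt'}+O(x\Delta),\qquad
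H_{tt'}=\frac1{h^2}\sum_{l\in I_t}\sum_{l'\in I_{t'}}J^\circ(Y_l,Y_{l'}).\label{e:exp}
\end{align}
The last step uses $h^{-1}\sum_lJ(Y_l,y')=\bar J(y')+h^{-1}\sum_lJ^\circ(Y_l,y')$.

\medskip\noindent{\it The degenerate term:} By~\eqref{e:J} and Lemma~\ref{l:good}(c), the diagonal satisfies
\begin{equation}\label{e:diag}
\sum_t|H_{tt}|\le C\eta\,\tnu\bar g=C\eta(\tnu\|g\|+\nu\|g\|)\le C\eta\lambda^{-1/2}\le C\Delta .
\end{equation}
The off-diagonal sum has the form treated in Lemma~\ref{l:ineq}(v), with the $n/r$ blocks as arguments. Each $H_{tt'}$ is $\eta^2$ times an average of values of $J^\circ$. By Jensen's inequality,~\eqref{e:gbar} and~\eqref{e:J}, we may take
\[
B_0=C\eta^2\sup\bar g\le C\Delta^2,\quad
B_1^2=C\eta^3(\sup\bar g^2+\nu\bar g^2)\le C\Delta^3,\quad
B_2^2=C\eta^2\nu\bar g^2\le C\Delta^2 .
\]
Since $x\Delta\le1$, the off-diagonal sum is $O(x\Delta)$. Together with~\eqref{e:Psi},~\eqref{e:exp} and Lemma~\ref{l:sum}, this proves the first inequality in~\eqref{e:main}.

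\medskip\noindent{\it The standard error:} For $z\in\mathbb R^n$, define the seminorm
\[
|z|_*=\Big\{\sum_t\Big(\frac1h\sum_{l\in I_t}z_l\Big)^2\Big\}^{1/2}\le\sqrt\eta\,\Big(\frac1h\sum_lz_l^2\Big)^{1/2}.
\]
Then $\hat s=|\hat\psi|_*$ and $(\sum\Psi_t^2)^{1/2}=|(\psi(Y_l))_l|_*$. By Lemma~\ref{l:sum}, it remains to show that these two vectors differ by at most $C\sqrt x\,\Delta$ in this seminorm. We pass from one to the other in three steps. The identity $N_{lu}\hY_{lu}^2=h$ gives, for $Y_l\in\cA$,
\begin{equation}\label{e:chihat}
\begin{aligned}
\frac1h\sum_{l'}\|\chi(\hY_l,\hY_{l'})\|^2&\le\|\hY_l\|^2\le C,\\
\frac1h\sum_{l'}\|\chi(\hY_l,\hY_{l'})-\chi(Y_l,Y_{l'})\|^2&=\sum_u\eps_{lu}^2\hY_{lu}^2\le C\theta_l^2 .
\end{aligned}
\end{equation}

First, we replace $\hat f,\hat g$ in~\eqref{e:shat} by $f,g$. Let $\hat\psi^{v,w}$ be the vector in~\eqref{e:shat} formed with $f_{v,w}$ and $g_{v,w}$. It is bilinear in $(v,w)$. By Lemma~\ref{l:der}, Lemma~\ref{l:good}(c),~\eqref{e:Gam} and~\eqref{e:chihat},
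\[
|\hat\psi^{v,w}|_*\le C\sqrt\eta\,\big[\{\tnu(\Gamma_v^2\Gamma_w^2)\}^{1/2}+\lambda^{-1/2}\tnu(\Gamma_v\Gamma_w)\big]\le C\sqrt\Delta\,\|v\|_\Sg\|w\|_\Sg
\]
for all $v,w$ simultaneously. By~\eqref{e:fdec}, Lemma~\ref{l:alg} and~\eqref{e:d}, this replacement costs at most $Cd\sqrt\Delta\le C\sqrt x\,\Delta$.

Second, we replace every $\hY$ by $Y$. By Lemma~\ref{l:der},~\eqref{e:G2},~\eqref{e:T} and~\eqref{e:chihat}, this costs at most
\[
C\sqrt\eta\,\Big[\Big\{\frac1h\sum_l\Gamma(Y_l)^4\theta_l^2\Big\}^{1/2}+\frac{1}{h\sqrt\lambda}\sum_l\Gamma(Y_l)^2\theta_l\Big]\le C\sqrt{\Delta T}\le C\sqrt x\,\Delta .
\]

Third, the resulting vector differs from $(\psi(Y_{l'}))_{l'}$ by $(h^{-1}\sum_lJ^\circ(Y_l,Y_{l'}))_{l'}$. The seminorm of this difference is $\|\sum_{t,t'}H_{tt'}\mathbf e_{t'}\|$, where the $\mathbf e_t$ are the unit vectors of $\mathbb R^{n/r}$. The diagonal contributes at most $C\Delta$ by~\eqref{e:diag}.

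For the remaining terms, Lemma~\ref{l:ineq}(iv) allows us to take the second argument of $J^\circ$ from an independent copy of the sample. Denote the resulting terms by $H'_{tt'}$. Condition on the copy, and assume that it satisfies Lemma~\ref{l:good}(a). The vectors $\zeta_t=\sum_{t'\ne t}H'_{tt'}\mathbf e_{t'}$ are then independent and centered. By the last bound in~\eqref{e:J},
\[
\|\zeta_t\|\le\frac{C\sqrt\eta}{h}\sum_{l\in I_t}\bar g(Y_l).
\]
So $\|\zeta_t\|\le C\Delta^{3/2}$ and $\sum E\|\zeta_t\|^2\le C\Delta^2$, by~\eqref{e:block} and~\eqref{e:gbar}. Lemma~\ref{l:ineq}(i) bounds their sum by $C(\sqrt x\,\Delta+x\Delta^{3/2})\le C\sqrt x\,\Delta$. This proves the second inequality in~\eqref{e:main}. \qed

\section{Proof of Theorem~\ref{t:opt}}\label{s:app3}

The assertions about $\hat\rho$ in (i) and (iii) follow from Theorem~\ref{t:main} and Corollary~\ref{c:test}(i), applied to arbitrary sequences of laws in $\cP_n$. For the other assertions we may assume that $n$ and $p$ are large. We construct laws $P_\delta\in\cP_n$ for $0\le\delta\le2p^{-1/2}$ that differ only in the tail index of a radial factor. Constants in the construction depend only on $\phi$.

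\medskip\noindent{\it Construction:} Write $p-2=p'+\iota$, with $p'$ even and $\iota\in\{0,1\}$, and put $\omega=-4/(1+8p'+4\iota)$. Let $e_0,e_1,e_2$ be random signs with joint probabilities
\[
\tfrac18\big\{1+\omega e_1e_2+\tfrac14e_0(e_1+e_2)\big\}\ge\tfrac1{32}.
\]
Let $e_3,\dots,e_p$ be further independent fair signs. Put
\[
\xi_u=2+e_u1\{e_0=(-1)^u\}\quad\text{for }3\le u\le p'+2,\qquad\xi_u=2+e_u\quad\text{for all other }u .
\]
Let $C_0=3\cdot9^4$, $\pi=C_0k/n<1$ and $R_0=\pi^{-1/2}$. With an independent uniform variable $U$, put
\[
R=U^{-1/2}\quad\text{if }U>\pi,\qquad R=R_0(U/\pi)^{-1/(2+2\delta)}\quad\text{if }U\le\pi .
\]
Let $P_\delta$ be the law of $X=R\xi$. The laws of $R$ differ only on an event of probability $\pi$, on which $2\log(R/R_0)$ is exponential with rate $1+\delta$. For $\delta\ge\delta'$, the Kullback--Leibler divergence between the full samples therefore satisfies
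\begin{equation}\label{e:KL}
\mathrm{KL}(P_\delta^{\otimes n},P_{\delta'}^{\otimes n})\le C_0k(\delta-\delta')^2 .
\end{equation}

\medskip\noindent{\it The TPDM:} Put $V_u=\xi_u^{1+\delta}\in[1,9]$, $S=E[VV^\top]$ and $\bar V_u=V_u/\sqrt{S_{uu}}$. For $y\ge3R_0$ we have $P[X_u>y]=\pi S_{uu}(y/R_0)^{-2-2\delta}$. Hence $Z=U^{-1/2}\bar V$ on $\{R\ge3R_0\}$.

On the complement, the squared coordinates of both $Z$ and $U^{-1/2}\bar V$ are at most $9^4/\pi$. After scaling by $\sqrt{h/n}$, both vectors then have squared norm at most $1/3$ and lie outside $\cA$. So $Z$ is regularly varying, and integration over $U$ gives
\[
\Sg_n=\Sg_Z=E[\bar V\bar V^\top],\qquad M=\log(4D)\,\Sg_Z .
\]

Put $\mu=(3^{1+\delta}+1)/2$, $v=(3^{1+\delta}-1)/2$ and $\mu_\pm=(\mu\pm2^{1+\delta})/2$. Then
\[
V_u=\mu_++(-1)^u\mu_-e_0+ve_u1\{e_0=(-1)^u\}\quad\text{for }3\le u\le p'+2,
\]
and $V_u=\mu+ve_u$ for all other $u$. Thus $V_L$ is $\Lambda(1,e_0)^\top$ plus a noise vector, for a matrix $\Lambda$ with two columns. The noise is centered given $(e_0,e_1,e_2)$, and its covariance matrix $\Theta$ is diagonal with entries $v^2/2$ or $v^2$. Given $e_0$, each value of $(e_1,e_2)$ has probability at least $1/16$. Hence $S\succeq E[\operatorname{Cov}(V\mid e_0)]\succeq cI$, and Assumption~\ref{a:mom} holds with fixed constants.

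\medskip\noindent{\it The partial tail correlation:} With $w=(\mu,v/4)^\top$, we have $S_{L1}=S_{L2}=\Lambda w$ and $S_{LL}=\Lambda\Lambda^\top+\Theta$. By the Woodbury identity, every entry of $S_{KL}S_{LL}^{-1}S_{LK}$ equals
\[
w^\top\{I-(I+\Lambda^\top\Theta^{-1}\Lambda)^{-1}\}w,\qquad
\Lambda^\top\Theta^{-1}\Lambda=v^{-2}\operatorname{diag}(2p'\mu_+^2+\iota\mu^2,\ 2p'\mu_-^2).
\]
So $S_{K|L}$ has diagonal entries $v^2\{1+z(\delta)\}$ and off-diagonal entries $v^2\{\omega+z(\delta)\}$, where
\[
z(\delta)=\frac{\mu^2}{v^2+2p'\mu_+^2+\iota\mu^2}-\frac1{16}\,\frac{2p'\mu_-^2}{v^2+2p'\mu_-^2}.
\]
The partial tail correlation under $P_\delta$ is therefore $\rho_\delta=\{\omega+z(\delta)\}/\{1+z(\delta)\}$. Since $z(0)=-\omega$, we have $\rho_0=0$.

The first term of $z$ has derivative $O(1/p)$. The smooth function $\mu_-/v$ vanishes at $\delta=0$, where its derivative is $\frac14\log(27/16)>0$. It follows that
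\begin{equation}\label{e:slope}
\frac{d\rho_\delta}{d\delta}\le\frac Cp-c\,p\,\delta,\qquad0\le\delta\le2p^{-1/2}.
\end{equation}

\medskip\noindent{\it The variance:} Here $s^2=h^{-1}\nu\psi^2$. We have $\nu(\cA)\le Cp$ and $\|a_1\|+\|a_2\|\le C$. Write $Y=\sqrt{h/n}\,Z$. On $\{Y\in\cA\}$, we have $U\le Ck/n$, and $Y$ equals $\bar V$ times a factor of order $p^{-1/2}$.

For a lower bound on $s$, hold all variables except $e_1,e_2$ fixed, and put $\partial F=\sum_{e_1,e_2}e_1e_2F(Y)$. The function $\bar J$ is a sum of functions of single coordinates, so $\partial\bar J=0$. Each of the four sign patterns has conditional probability at least $1/16$. Hence $E\psi(Y)^2\ge E(\partial f)^2/64$.

The vector $a_1$ has first entry at least one and second entry zero, and the reverse holds for $a_2$. On $\{Y\in\cA\}$, the operator $\partial$ applied to $y^\top Q(\Sg_n)y$ therefore gives at least $c/p$. On the same event, changing the two signs moves $\|Y\|^2$ by $O(1/p)$, and it moves $a_1^\top Y$ and $a_2^\top Y$ by $O(p^{-1/2})$. Consequently,
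\[
\partial f\ge\frac cp\,\phi(\|Y\|^2)-\frac Cp\Big\{(a_1^\top Y)^2+(a_2^\top Y)^2+\frac1p\Big\}\qquad\text{on }\{Y\in\cA\}.
\]
Since $\int\phi(\|y\|^2)\nu(dy)\ge\tr\Sg_n/D=p/D$, we get $(n/h)E[|\partial f|1\{Y\in\cA\}]\ge c$ for large $p$. The Cauchy--Schwarz inequality then gives $\nu\psi^2\ge c/p$. Thus $s^2\ge c/k$, and $P_\delta\in\cP_n$.

For upper bounds, let $a\in\{a_1,a_2\}$. The variable $a^\top\bar V$ has second moment one. Its conditional mean given $(e_0,e_1,e_2)$ is bounded, because each of the eight values has probability at least $1/32$. The remainder is conditionally a sum of independent signs, with a coefficient vector of bounded norm. So $E(a^\top\bar V)^4\le C$, and
\begin{equation}\label{e:fvar}
h^{-1}\nu f^2\le\frac{n}{h^2}\cdot\frac{Ck}{n}\cdot\frac1{p^2}=\frac Ck\qquad\text{for all }\delta .
\end{equation}
At $\delta=0$, the vector $S_{LL}^{-1}S_{L1}=4\Theta^{-1}\mathbf 1/(1+4\,\mathbf 1^\top\Theta^{-1}\mathbf 1)$ has positive entries with sum below one. So $a_1$ and $a_2$ have bounded $\ell_1$ norms, and $\sum_u|g_u(Y)|\le C/p$. By~\eqref{e:chi} and Minkowski's inequality,
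\[
(\nu\bar J^2)^{1/2}\le\int\sum_u|g_u(y)|\,y_u\,\nu(dy)\le Cp^{-1/2}.
\]
Hence $s\le C/\sqrt k$ under $P_0$.

\medskip\noindent{\it Part (i):} Suppose that $p\ge\epsilon\sqrt k$ along a subsequence, for some $\epsilon>0$, and that~\eqref{e:unif} holds. Fix $t>0$ and take $\delta^2=t\epsilon/(p\sqrt k)\le t/k$. For large $n$, this $\delta$ is admissible, and~\eqref{e:slope} gives $\rho_\delta\le-c\,t\epsilon/\sqrt k$.

Consider the event $B=\{\check\rho\le\rho_\delta\}$. By~\eqref{e:unif}, $P_\delta^{\otimes n}(B)\to1/2$. Under $P_0$ we have $\sigma=O(k^{-1/2})$, so
\[
\limsup P_0^{\otimes n}(B)\le\Phi(-c't)\le e^{-c'^2t^2/2},
\]
with $c'>0$ independent of $t$. The data processing inequality and~\eqref{e:KL} give
\[
C_0t\ge P_\delta^{\otimes n}(B)\log\frac1{P_0^{\otimes n}(B)}-\log2 .
\]
In the limit, $C_0t\ge c'^2t^2/4-\log2$. This is false for large $t$.

\medskip\noindent{\it Parts (ii) and (iii):} Put $\delta_*=(2C_0k)^{-1/2}\le p^{-1/2}$. By~\eqref{e:KL} and Pinsker's inequality, samples from $P_\delta$ and $P_{\delta+\delta_*}$ are within total variation distance $1/2$. For $\delta=0$ and $p\ge\sqrt k$,~\eqref{e:slope} gives $\rho_{\delta_*}\le-cp/k$. This proves (ii).

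For $\delta=p^{-1/2}$,~\eqref{e:slope} gives $\rho_\delta-\rho_{\delta+\delta_*}\ge c\sqrt{p/k}$. Under one of these two laws, any estimator misses by at least half this distance with probability at least $1/4$. This is the lower bound in (iii). It applies in particular to $\hat\rho$. Since $\Delta=o(\sqrt{p/k})$, Theorem~\ref{t:main} then forces $s\ge c\sqrt{p/k}$ under one of the two laws, for large $n$. Together with~\eqref{e:fvar}, this completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\item B\"ucher, A., Y. Choi, K. Effertz, and S. Volgushev (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.
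\item Chang, W., A. K. Kuchibhotla, and A. Rinaldo (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
\item Cl\'emen\c{c}on, S., H. Jalalzai, S. Lhaut, A. Sabourin, and J. Segers (2023). Concentration bounds for the empirical angular measure with statistical learning applications. \emph{Bernoulli} 29, 2797--2827.
\item Cooley, D. and E. Thibaud (2019). Decompositions of dependence for high-dimensional extremes. \emph{Biometrika} 106, 587--604.
\item de la Pe\~na, V. H. and S. J. Montgomery-Smith (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.} 23, 806--816.
\item Einmahl, J. H. J., L. de Haan, and V. I. Piterbarg (2001). Nonparametric estimation of the spectral measure of an extreme value distribution. \emph{Ann. Statist.} 29, 1401--1423.
\item Einmahl, J. H. J. and J. Segers (2009). Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. \emph{Ann. Statist.} 37, 2953--2989.
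\item Engelke, S. and A. S. Hitz (2020). Graphical models for extremes. \emph{J. R. Stat. Soc. B} 82, 871--932.
\item Engelke, S., M. Lalancette, and S. Volgushev (2021). Learning extremal graphical structures in high dimensions. arXiv:2111.00840.
\item Genest, C., K. Ghoudi, and L.-P. Rivest (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. \emph{Biometrika} 82, 543--552.
\item Gin\'e, E., R. Lata{\l}a, and J. Zinn (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser.
\item Gissibl, N. and C. Kl\"uppelberg (2018). Max-linear models on directed acyclic graphs. \emph{Bernoulli} 24, 2693--2720.
\item Gong, Y., P. Zhong, T. Opitz, and R. Huser (2024). Partial tail-correlation coefficient applied to extremal-network learning. \emph{Technometrics} 66, 331--346.
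\item Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Kim, M. and J. Lee (2022). Hypothesis testing for partial tail correlation in multivariate extremes. arXiv:2210.02048, revised version. An earlier version, by J. Lee and D. Cooley, is titled \emph{Partial tail correlation for extremes}.
\item Kuchibhotla, A. K., A. Rinaldo, and L. Wasserman (2020). Berry--Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.
\item Larsson, M. and S. I. Resnick (2012). Extremal dependence measure and extremogram: the regularly varying case. \emph{Extremes} 15, 231--256.
\item Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Liu, N., C. Li, Y. Gu, and L. Liu (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.
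\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item Quaini, A. and C. Zhou (2026). Anchored geodesic analysis for multivariate extremes. arXiv:2607.13112.
\item Ruymgaart, F. H., G. R. Shorack, and W. R. van Zwet (1972). Asymptotic normality of nonparametric tests for independence. \emph{Ann. Math. Statist.} 43, 1122--1135.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete} 45, 73--88.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.
\item Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74, 535--566.
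\end{list}

\end{document}
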